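# The Sample Complexity of Topology Inference: A VC-Dimension Dichotomy for Independent Link Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** The routing matrix of a network can be computed from exact cumulants of end-to-end delays. We ask how many measurements are needed, and how the answer depends on the way traffic is routed. Suppose that link delays are independent and that their cumulants obey positive lower and upper bounds, as gamma delays do. Consider any class of routing matrices closed under deleting paths, deleting links, and disjoint union, with VC dimension $D\ge2$. For $n$ paths of at most $h\ge16$ hops, put $d=\min\{D,\lfloor\log_2h\rfloor\}$. We prove that, for $n\ge d$, the minimax number of samples for exact recovery is
$$h^{\,d\pm O(\log d)}\log n .$$
One algorithm attains the upper bound for all classes, without being told the class. Every such class that excludes even one matrix is therefore inferable with polynomially many samples and operations. This covers unique shortest paths and routes with a bounded number of waypoints or metrics. Given bounds on the dimension and hop count, polynomial recovery also holds with no positivity assumption on cumulants, for nonnegative delays with uniform exponential tails and variances bounded below. The main tool is a stability inequality for Möbius inversion on set systems of bounded VC dimension.

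## I. Introduction

An operator who cannot query the routers of a network can still time packets between its endpoints. Two paths that share a link have correlated delays, and higher-order statistics reveal sharing among larger sets of paths. Smith, Jafarpour, Swami, and Bullo [1] turned this observation into the Möbius Inference Algorithm (MIA), which recovers an arbitrary routing matrix from exact nonzero cumulants.

For $n$ paths, MIA uses $2^n-1$ cumulants of order $n$. The sparse heuristic in [1] uses orders three or four and performs well on shortest-path instances, but it has no recovery guarantee. This leaves a basic question: which routing behaviors can be inferred from a polynomial amount of data, and what determines the polynomial? We show that one combinatorial parameter answers the first part, and answers the second up to a lower-order term in the exponent.

*Literature Review.* Tomographic inference of trees is well developed [2], including finite-sample guarantees from delays [3]. Networks with several sources have been treated under shortest-path assumptions [4], [5]. For general routing, Lin et al. [6] infer the total metric of the links used by each exact set of paths. Huang and He [7] detect the nonempty sets with polynomial complexity, and we borrow from them the idea of adding one path at a time. To our knowledge, none of these works determines how the sample complexity depends on the routing discipline.

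On the combinatorial side, a function on the Boolean cube whose support has VC dimension $d$ must vanish if its moments of degree at most $d$ vanish [8], [9]. That statement says nothing about noise. Quantitative versions come from population recovery and depend on the size $s$ of the support. The partial identification method of Wigderson and Yehudayoff [10] uses degree $\log_2s$ and loses a factor $s^{O(\log s)}$, and a bound of this form appears in the recent work [13]. Better bounds for the bit-flip channel [11], [12] use tests on all coordinates at once. We need degree exactly $d$ and a loss of only $s^{o(d)}$.

*Contributions.* First, we prove that Möbius inversion from moments of degree at most $d$ amplifies errors by at most $s^{20+9\log_2d}$ on every set system with $s$ members and VC dimension $d$ (Theorem 4).

Second, we give an algorithm that adapts to the unknown dimension $d$ of the network. For independent links with suitably bounded positive cumulants, it uses orders at most $d+2$ and $h^{d+O(\log 2d)}\log n$ samples (Theorem 9). A variant that is given $d$ and $h$ handles nonnegative light-tailed delays with variances bounded below (Theorem 10).

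Third, we prove a nearly matching lower bound for every routing class of dimension at least two (Theorem 12). It applies to all estimators, even when every hop has a unit exponential delay. Together these bounds give the main result, Theorem 13.

*Organization.* Section II gives the model. Section III presents the algorithm and the stability inequality, and Section IV passes from cumulants to samples. Section V contains the lower bound and the dichotomy. Section VI treats common routing disciplines. Proofs are in the appendices.

## II. Modeling and Preliminaries

### A. Model

We use the model of [1]. There are $n$ monitor paths, and none traverses a link twice. Each link is identified with its column $x\in\{0,1\}^n\setminus\{0\}$ of the routing matrix $\mathbf R$, and $X$ is the set of columns. Link $x$ has a random delay $U_x$. The experimenter observes $N$ independent copies of
$$\mathbf V=\sum_{x\in X}U_x\,x$$
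and must output $X$. We write $X_p=\{x\in X:x_p=1\}$ for the links on path $p$.

### B. Preliminaries and Notation

We write $\log$ for $\log_2$ and identify binary vectors with sets. For $Y\subseteq\{0,1\}^I$ and $S\subseteq I$, let $Y|_S$ be the set of restrictions to $S$. The set $S$ is *shattered* if $Y|_S=\{0,1\}^S$. The VC dimension $\operatorname{vc}(Y)$ is the largest size of a shattered set, so $\operatorname{vc}(Y)\le\log|Y|$.

For $g:\{0,1\}^I\to\mathbb R$, define its *moments* and *marginals* by
$$\bar g(S)=\sum_{x\supseteq S}g(x),\qquad g_S(y)=\sum_{x:\,x|_S=y}g(x).$$
Passing from $g$ to $g_S$ preserves the moments indexed by subsets of $S$. It increases neither the size nor the VC dimension of the support.

**Definition 1 (Routing Dimension).** The *dimension* of $\mathbf R$ is $\operatorname{vc}(X\cup\{0\})$. It is the largest number of paths among which every nonempty pattern of link sharing occurs.

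If $\mathbf R$ has dimension $d\ge1$ and at most $s$ links per path, then
$$2^{d}\le 2s. \tag{1}$$

**Definition 2 (Routing Class).** A *routing class* is a family of routing matrices closed under:

- relabeling paths;
- deleting a path, after which equal columns are merged and zero columns are dropped;
- deleting a link;
- disjoint union, that is, block-diagonal sum.

Its dimension is the supremum of the dimensions of its members.

None of these operations increases the largest dimension present. Hence every family of networks lies in a routing class of the same dimension.

### C. Cumulants

Let $P$ be a set of paths with $1\le|P|\le j$, and let $p_1,\dots,p_j$ list all elements of $P$, with repetitions if needed. For independent links, multilinearity gives the *common cumulant* of [1]:
$$f_j(P):=\kappa(V_{p_1},\dots,V_{p_j})=\sum_{x\in X:\,x\supseteq P}\kappa_j(U_x). \tag{2}$$

### D. Assumptions

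Fix a constant $K\ge1$.

**Assumption 1 (Distinct, Independent Links).** The columns of $\mathbf R$ are distinct, and the delays $U_x$ are independent.

Physical hops used by exactly the same paths thus form one link.

**Assumption 2 (Hop Count).** Each link has a length $h_x\ge1$ with $|\kappa_j(U_x)|\le h_xK^j(j-1)!$ for all $j\ge2$. The lengths along each path sum to at most $h$.

In particular, each path has at most $h$ links.

**Assumption 3 (Positive Cumulants).** For all links and all $j\ge2$, we have $\kappa_j(U_x)\ge K^{-j}$.

A gamma delay with shape $h_x\ge1$ and scale in $[1/K,K]$ satisfies both cumulant bounds. Section IV-B removes Assumption 3.

## III. Theoretical Foundations

In this section we are given numbers $\hat f_j(P)$ close to $f_j(P)$. The algorithm finds the links of one path $p$ at a time. It maintains their restrictions $Y$ to the paths examined so far, together with a small set $B$ of paths that distinguishes the members of $Y$. When a new path $q$ is examined, each member of $Y$ has two possible extensions. A linear program decides which of them occur.

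**Algorithm 1 (Local Möbius Inference).** The input is $K$ and the estimates $\hat f_j(P)$. For each path $p$ with $\hat f_2(\{p\})\ge K^{-2}/2$, do the following.

1. Set $I=\{p\}$, $Y=\{(1)\}\subseteq\{0,1\}^I$, and $B=\emptyset$.
2. For each path $q\ne p$ in turn:
   - *Estimation.* Set $k=\operatorname{vc}(Y|_B)+1$ and $j=k+1$. Obtain $\hat f_j(S\cup\{p\})$ for all $S\subseteq B\cup\{q\}$ with $|S|\le k$.
   - *Inversion.* Among real functions $w$ supported on $Y\times\{0,1\}\subseteq\{0,1\}^{I\cup\{q\}}$, minimize the maximum of $|\bar w(S)-\hat f_j(S\cup\{p\})|$ over these $S$.
   - *Reconstruction.* Set $Y'=\{z:w(z)\ge K^{-j}/2\}$. If $|Y'|>|Y|$, add $q$ to $B$. Replace $Y$ by $Y'$ and add $q$ to $I$.
3. Add the members of $Y$ to the output set.

Throughout, let $\beta(d)=20+9\log d$.

**Theorem 3 (Analysis of Algorithm 1).** *Let Assumptions 1 and 3 hold. Let $\mathbf R$ have dimension $d\ge1$ and at most $s$ links per path. Suppose that all estimates of orders $2,\dots,d+2$ have error at most*
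$$\varepsilon=\tfrac15K^{-(d+2)}(2s)^{-\beta(d+1)} .$$
*Then Algorithm 1 returns $X$. It requests no cumulant of order above $d+2$, and it uses $n^2(2s)^{O(d)}$ estimates and arithmetic operations.*

### A. Inversion Stage

Theorem 3 rests on the following inequality, in which the number of coordinates does not appear.

**Theorem 4 (Stable Möbius Inversion).** *Let $s\ge2$ and $d\ge1$. If the support of $g:\{0,1\}^n\to\mathbb R$ has at most $s$ points and VC dimension at most $d$, then*
$$\|g\|_1\le s^{\beta(d)}\max_{|S|\le d}|\bar g(S)| .$$

The proof discards coordinates in three phases, while limiting the cancellation in the resulting marginals. In the next three lemmas, $g$ is as in Theorem 4.

**Lemma 5 (Square-Root Reduction).** *Some set $S$ with $|S|\le2\sqrt n\,\ln s$ satisfies $\|g_S\|_1\ge\|g\|_1/(2s^2)$.*

**Lemma 6 (Reduction to $2d$ Coordinates).** *If $n\ge2d$, some set $S$ with $|S|=2d$ satisfies $\|g_S\|_1\ge\|g\|_1/\binom n{2d}$.*

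**Lemma 7 (Reduction to Degree $d$).** *If $n\le2d$, then $\|g\|_1\le(9d)^{2d}\max_{|S|\le d}|\bar g(S)|$.*

Lemma 6 is the central step. When one coordinate is discarded, cancellation occurs only between support points joined by an edge of the cube, and a set of small VC dimension spans few such edges. Lemma 5 makes $n$ small enough that Lemma 6 costs only $s^{O(\log 2d)}$.

### B. Detailed Example

Let path $p$ have one private link $x_0$ and share one further link with each of $q_1,\dots,q_t$, and suppose there are no other links. The dimension is one. MIA computes the cumulant of $x_0$ as an alternating sum of $2^t$ cumulants of order $t+1$. On this support, however,
$$\kappa_2(U_{x_0})=f_2(\{p\})-\sum_{i=1}^tf_2(\{p,q_i\}).$$
Order two suffices, and errors are amplified by the number of links, $t+1$.

At the other extreme, consider $g(x)=(-1)^{k-|x|}$ on $\{0,1\}^k$. All its moments of degree less than $k$ vanish, so the degree in Theorem 4 cannot be lowered. Section V turns this function into a statistical lower bound.

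## IV. From Distributions to Data

### A. Estimating the Cumulants

We use Good's formula for cumulants [16], whose variance is easy to bound. Let $\omega=e^{2\pi i/j}$. From $j$ independent samples $\mathbf V^{(1)},\dots,\mathbf V^{(j)}$, form
$$Z=\frac1j\prod_{a=1}^j\ \sum_{r=1}^j\omega^rV^{(r)}_{p_a}.$$

**Lemma 8 (Properties of the Estimator).** *Under Assumptions 1 and 2, for $j\ge2$,*
$$\mathrm E Z=f_j(P),\qquad \mathrm E|Z|^2\le(2Kj^2)^{2j}h^j .$$

The $N$ samples give $\lfloor N/j\rfloor$ independent copies of $\operatorname{Re}Z$. Given $\delta\in(0,1)$, split them into $\lceil8\ln((2n)^j/\delta)\rceil$ equal groups, discarding any remainder. Let $\hat f_j(P)$ be the median of the group means.

**Theorem 9 (Sample Bound).** *There is a constant $C=C(K)$ with the following property. Let Assumptions 1–3 hold, and let $\mathbf R$ have dimension $d\ge1$ and at most $s\le h$ links per path. If*
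$$N\ge h^{d+2}\,(2s)^{C\log2d}\,\log(2n/\delta),$$
*then with probability at least $1-\delta$, Algorithm 1 returns $X$ within $n^2N(2s)^{O(d)}$ arithmetic operations. The algorithm is not given $d$, $s$, or $h$.*

### B. General Delay Distributions

Cumulants of general delays may vanish or have either sign. However, a nonconstant delay is never Gaussian, because it is nonnegative. This is enough for polynomial recovery.

**Theorem 10 (Recovery without Positive Cumulants).** *Let Assumption 1 hold, and suppose that every link satisfies*
$$U_x\ge0,\qquad\operatorname{Var}U_x\ge1/K,\qquad\mathrm E\,e^{U_x/K}\le K. \tag{3}$$
*Let $d\ge1$ be a known bound on the dimension, and $h\ge2$ a known bound on the number of links per path. There is a constant $c=c(d,K)$ such that $X$ can be recovered with probability at least $1-\delta$ from $N=\lceil h^c\log(2n/\delta)\rceil$ samples, in $n^{d+2}h^{O(c)}N$ arithmetic operations.*

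*If also $U_x\le K$ for all links, one can take $c=2d+O_K(\log2d)$.*

The proof applies Theorem 4 twice, once to invert and once to rule out cancellation between links. It also needs the following fact.

**Lemma 11 (Some Cumulant Is Large).** *For each $k\ge2$ there are $J\ge k$ and $\tau>0$, depending only on $k$ and $K$, such that every $U$ satisfying (3) has $\max_{k\le j\le J}|\kappa_j(U)|\ge\tau$. If also $U\le K$, one can take $J=k+O_K(1)$ and $\tau=2^{-O_K(k)}$.*

## V. The Dichotomy

For a routing class $\mathcal R$, let $N^*(\mathcal R,n,h)$ be the least $N$ for which some estimator returns $X$ with probability at least $0.9$. The guarantee must hold for every member of $\mathcal R$ with at most $n$ paths and all delays satisfying Assumptions 1–3. The estimator may know $\mathcal R$ and $h$, and its running time is unrestricted.

**Theorem 12 (Lower Bound).** *Let $\mathcal R$ have dimension at least $k\ge2$. If $n\ge k$ and $h\ge\max\{2^{k+2},84k^2\}$, then*
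$$N^*(\mathcal R,n,h)\ge\frac12\Big(\frac h{84k^2}\Big)^k\ln\big(2\lfloor n/k\rfloor\big).$$
*This holds even if every link delay is a sum of independent unit exponentials. Moreover, two different members of $\mathcal R$ admit such delays for which every $k-1$ paths have the same joint delay distribution in both networks.*

The last statement shows that the cumulant order in Theorem 3 is within two of optimal for every class of finite dimension at least two, once $h$ is large.

**Theorem 13 (Sample Complexity of a Routing Class).** *There is a constant $C=C(K)$ with the following property. Let $\mathcal R$ be a routing class of dimension $D\in[2,\infty]$, let $h\ge16$, and put $d=\min\{D,\lfloor\log h\rfloor\}$. For all $n\ge d$,*
$$h^{\,d-C\log d}\,\log n\ \le\ N^*(\mathcal R,n,h)\ \le\ h^{\,d+C\log d}\,\log n .$$
*Algorithm 1 attains the upper bound.*

**Corollary 14 (Dichotomy).** *Under Assumptions 1–3, every routing class satisfies exactly one of the following.*

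1. *It omits some routing matrix. Then its dimension is finite, and Algorithm 1 infers its members from $\operatorname{poly}(h)\log 2n$ samples in $\operatorname{poly}(n,h)$ operations.*
2. *It contains every routing matrix. Then $N^*=h^{\log h\pm O(\log\log h)}\log n$ for $h\ge16$ and $n\ge\log h$.*

## VI. Results for Common Routing Disciplines

Say that a routing matrix has *overlap at most $c$* if the links of each path can be ordered so that every other path uses at most $c$ intervals of them. This holds when any two physical routes share at most $c$ contiguous stretches. These matrices form a routing class $\mathcal R_c$.

**Lemma 15 (Dimensions).**

1. *Unique shortest paths have dimension at most $3$ in an undirected graph, and at most $15$ in a directed graph.*
2. *The class $\mathcal R_c$ has dimension $\log c+O(\log\log4c)$.*
3. *Suppose that each monitor path is a concatenation of at most $c$ legs, and each leg is a unique shortest path for one of $t$ link metrics. Then the dimension is $O(t\log2c)$.*

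Part 1 is a dual form of known bounds on the VC dimension of shortest paths [17], [18]. Part 3 covers pings with asymmetric return routes, segment routing, two-phase load balancing, and service chains, provided that each monitor path stays fixed during the experiment. For fixed $c$ and $t$, all of these are inferable with polynomial resources under the hypotheses of Theorem 9 or Theorem 10.

Part 2 quantifies the cost of letting routes separate and meet again. For $h$ and $n$ large in terms of $c$,
$$N^*(\mathcal R_c,n,h)=h^{\log c\pm O(\log\log4c)}\log n .$$

## VII. Conclusion

For independent links satisfying Assumptions 2 and 3, the routing dimension decides whether topology inference needs polynomially many samples. It also gives the leading term of the exponent, and one algorithm attains that term without knowing how traffic is routed.

The constants are not optimized, and our sample bounds are far larger than the sample sizes used in [1]. We do not know whether the term $O(\log d)$ can be replaced by a constant, or whether the factor $2$ in Theorem 10 is necessary.

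## Appendix A. Proofs from Section III

### Proof of Lemma 5

The argument refines the halving idea of [10]. We may assume $g\ne0$ and $n\ge1$. Put $b=2\sqrt n\ge2$. We show by induction on the support size $\sigma$ that some subcube $Q$, obtained by fixing at most $b\ln\sigma$ coordinates, satisfies
$$\Big|\sum_{x\in Q}g(x)\Big|\ge\frac{\|g\|_1}{2\sigma^2}.$$
The lemma follows by taking $S$ to be the fixed coordinates.

If one point carries at least $3/4$ of $\|g\|_1$, take $Q$ to be the whole cube. This covers $\sigma=1$. Otherwise, we claim that there is a half-cube $H=\{x:x_i=a\}$ such that $g'=g\mathbf 1_H$ has support size $\sigma'$ with
$$1\le\sigma'\le(1-1/b)\sigma,\qquad\|g'\|_1/\sigma'^2\ge\|g\|_1/\sigma^2. \tag{4}$$

Suppose first that some coordinate splits the support into parts of sizes $\sigma_0,\sigma_1\ge\sigma/b$. Since $\sigma_0^2+\sigma_1^2\le\sigma^2$, one of the two halves satisfies (4).

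If no coordinate does so, each coordinate $i$ has a value $z_i$ such that fewer than $\sigma/b$ support points have $x_i\ne z_i$. The $n$ half-cubes $\{x_i\ne z_i\}$ cover every point except $z$, so together they carry at least $\|g\|_1/4$. One of them carries at least $\|g\|_1/(4n)=\|g\|_1/b^2$. It satisfies (4), because $\sigma'<\sigma/b\le(1-1/b)\sigma$.

Apply the induction hypothesis to $g'$ and intersect the resulting subcube with $H$. The number of fixed coordinates is at most $1+b\ln\sigma'\le b\ln\sigma$. ∎

### Proof of Lemma 6

We use the theorem of Haussler, Littlestone, and Warmuth [14]: a set $Y\subseteq\{0,1\}^n$ with $\operatorname{vc}(Y)\le d$ spans at most $d|Y|$ edges of the cube. Haussler's packing argument [15] also combines this bound with deletion of coordinates.

Apply the bound to $Y_u=\{x:|g(x)|>u\}$ and integrate over $u>0$. This gives
$$\sum_{\text{edges }\{x,y\}}\min\{|g(x)|,|g(y)|\}\le d\,\|g\|_1 .$$
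For real $a$ and $a'$, we have $|a+a'|\ge|a|+|a'|-2\min\{|a|,|a'|\}$. Summing out coordinate $i$ adds the values at the ends of each edge in direction $i$. Therefore
$$\sum_{i=1}^n\|g_{[n]\setminus\{i\}}\|_1\ge(n-2d)\,\|g\|_1 .$$
So some coordinate can be discarded while retaining a fraction $(n-2d)/n$ of the norm. Repeat until $2d$ coordinates remain. The retained fraction is at least
$$\prod_{t=2d+1}^n\frac{t-2d}t=\binom n{2d}^{-1}.\qquad∎$$

### Proof of Lemma 7

Assume $g\neq0$ and put $\lambda=4d$. Choose $S$ to maximize $\lambda^{-|S|}|\bar g(S)|$. Then $\bar g(S)\ne0$, and $|\bar g(T)|\le\lambda^{|T|-|S|}|\bar g(S)|$ for all $T$.

For $A\subseteq S$, Möbius inversion gives $g_S(A)=\sum_{A\subseteq T\subseteq S}(-1)^{|T\setminus A|}\bar g(T)$. The terms with $T\ne S$ have total absolute value at most
$$\big((1+1/\lambda)^{2d}-1\big)|\bar g(S)|\le(\sqrt e-1)|\bar g(S)|<|\bar g(S)| .$$
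Thus $g_S$ vanishes nowhere. The support of $g$ therefore shatters $S$, and $|S|\le d$.

Möbius inversion on the whole cube now gives
$$\|g\|_1\le\sum_T2^{|T|}|\bar g(T)|\le(1+2\lambda)^{2d}|\bar g(S)|\le(9d)^{2d}|\bar g(S)|.\qquad∎$$

### Proof of Theorem 4

Replacing $d$ by $\min\{d,\lfloor\log s\rfloor\}$, we may assume $2^d\le s$. Then $y^d\le s^{\log y}$ for all $y\ge1$.

Fewer than $s$ coordinates suffice to distinguish the support points: add coordinates one at a time, each separating a pair not yet separated. The marginal on these coordinates has the same norm as $g$.

Put $a=(2\ln s)^2>1$ and apply Lemma 5 repeatedly. By induction, at most $a\,s^{2^{-i}}$ coordinates remain after $i$ applications. Each application loses a factor of at most $2s^2\le s^3$. After $r=\lceil\log d\rceil$ applications, at most $a\,s^{1/d}$ coordinates remain.

If more than $2d$ remain, apply Lemma 6. Since $(\ln s)^d\le d!\,s\le d^ds$, this loses at most
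$$(a\,s^{1/d})^{2d}=s^2(2\ln s)^{4d}\le s^6(2d)^{4d}.$$
Finally, apply Lemma 7. The moments of the last marginal are moments of $g$, and the total loss is at most
$$s^{3r+6}(2d)^{4d}(9d)^{2d}\le s^{\,9+3\log d+4\log2d+2\log9d}\le s^{\beta(d)}.\qquad∎$$

### Proof of Theorem 3

The first test passes exactly when $X_p\neq\emptyset$. For such $p$ we prove the following invariant: $Y=X_p|_I$, restriction to $B$ is injective on $Y$, and $|B|<|Y|$. It holds initially.

Suppose that it holds when $q$ is examined. Then $k\le d+1$ and $j\le d+2$. Define
$$w^*(z)=\sum_{x\in X_p:\ x|_{I\cup\{q\}}=z}\kappa_j(U_x).$$
This function is supported on $Y\times\{0,1\}$. By (2), its moment at $S$ is $f_j(S\cup\{p\})$ for every $S$ used in the linear program. The optimal value is thus at most $\varepsilon$, and these moments of $w-w^*$ are at most $2\varepsilon$ in absolute value.

Restriction to $B\cup\{q\}$ maps $Y\times\{0,1\}$ bijectively onto $Y|_B\times\{0,1\}$. The latter set has at most $2s$ points and VC dimension $k$. Theorem 4 gives
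$$\|w-w^*\|_1\le2\varepsilon(2s)^{\beta(d+1)}<K^{-j}/2 .$$
By Assumption 3, $w^*\ge K^{-j}$ on $X_p|_{I\cup\{q\}}$, and $w^*=0$ elsewhere. Hence $Y'=X_p|_{I\cup\{q\}}$.

If $|Y'|=|Y|$, every member of $Y$ has exactly one extension, so $B$ still distinguishes them. Otherwise $B\cup\{q\}$ does, and $|B|+1<|Y'|$. This proves the invariant, so $Y=X_p$ at the end.

There are fewer than $n^2$ steps. Since $|B|<s$, computing $k$ and listing the constraints take $(2s)^{O(d)}$ operations per step. Each linear program has a constraint matrix with entries in $\{0,\pm1\}$, so it can be solved with polynomially many arithmetic operations in its dimensions [19]. ∎

## Appendix B. Proofs from Section IV

### Proof of Lemma 8

Put $W_p=\sum_r\omega^rV_p^{(r)}$. A joint cumulant of order $\ell$ of these variables equals $\sum_r\omega^{r\ell}$ times the corresponding cumulant of $\mathbf V$. This factor is $0$ for $1\le\ell<j$ and $j$ for $\ell=j$. The moment–cumulant formula gives $\mathrm E\prod_aW_{p_a}=jf_j(P)$.

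Assumption 2 gives $|\kappa_\ell(V_p)|\le hK^\ell(\ell-1)!$ for $\ell\ge2$. The central moment of order $2j$ is a sum over partitions without singletons, and each of these has at most $j$ blocks. Summing $\prod_A(|A|-1)!$ over all partitions into blocks $A$ counts permutations by their cycles. Hence
$$\mathrm E(V_p-\mathrm EV_p)^{2j}\le h^jK^{2j}(2j)! .$$
Since $\sum_r\omega^r=0$, we have $\|W_p\|_{2j}\le j\|V_p-\mathrm EV_p\|_{2j}$. Hölder's inequality gives $\mathrm E|Z|^2\le j^{2j}h^jK^{2j}(2j)!$, which implies the claim. ∎

### Proof of Theorem 9

Suppose that each group for order $j$ has at least $4(2Kj^2)^{2j}h^j/\varepsilon^2$ members. By Chebyshev's inequality, a group mean errs by more than $\varepsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\delta(2n)^{-j}$.

There are at most $n^j$ sets $P$ for order $j$. Thus, for $\varepsilon\le1$, all estimates of orders $2,\dots,J$ are $\varepsilon$-accurate with probability at least $1-\delta$ whenever
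$$N\ge C_0J^2(2KJ^2)^{2J}h^J\varepsilon^{-2}\log(2n/\delta), \tag{5}$$
where $C_0$ is an absolute constant.

Take $J=d+2$ and $\varepsilon$ from Theorem 3. By (1), $2^J\le(2s)^3$. The factors in (5) other than $h^J$ and the logarithm therefore have product $(2s)^{O_K(\log2d)}$. Each estimate costs $O(JN)$ operations, so Theorem 3 completes the proof. ∎

### Proof of Lemma 11

If the first claim fails, there are variables $U_i$ satisfying (3) with $|\kappa_j(U_i)|\le1/i$ for $k\le j\le k+i$. The exponential moment bound gives a subsequence that converges in distribution and in all moments. Its limit $U$ satisfies (3), and $\kappa_j(U)=0$ for all $j\ge k$.

The characteristic function of $U$ is analytic in a strip, so it is the exponential of a polynomial. Marcinkiewicz's theorem [20] says that such a polynomial has degree at most two. Thus $U$ is Gaussian with positive variance, contradicting $U\ge0$.

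Now suppose $0\le U\le K$. The entire function $M(z)=\mathrm Ee^{zU}$ satisfies $M(0)=1$ and $|M(z)|\le e^{K|z|}$. List its zeros $z_1,z_2,\dots$ with multiplicity, in order of increasing modulus. Jensen's formula and Hadamard's factorization give
$$|z_\nu|\ge\frac{\nu}{eK},\qquad\kappa_j(U)=-(j-1)!\sum_\nu z_\nu^{-j}\quad(j\ge2).$$
In particular, a zero exists, and
$$\frac1K\le\sum_\nu|z_\nu|^{-2}\le\int_0^\infty\min\{|z_1|^{-2},(eK/t)^2\}\,dt=\frac{2eK}{|z_1|}.$$
So $|z_1|\le\rho:=2eK^2$.

Put $m=\lceil2eK\rho\rceil$ and $w_\nu=z_1/z_\nu$, padding this list with zeros if it is finite. Since $|w_\nu|\le m/(2\nu)$, we have $\sum_{\nu>m}|w_\nu|^j\le m2^{-j}$ for $j\ge2$.

Turán's second main theorem [21, Ch. 5] implies that, whenever $\max_{\nu\le m}|w_\nu|=1$ and $\ell\ge0$ is an integer,
$$\max_{\ell<j\le\ell+m}\Big|\sum_{\nu\le m}w_\nu^j\Big|\ge\Big(\frac m{8e(\ell+m)}\Big)^m .$$
The right side is at least $2m2^{-\ell}$ for all $\ell\ge\ell_0(K)$. Take $\ell=\max\{k,\ell_0\}$. Then some $j\in(\ell,\ell+m]$ has $|\kappa_j(U)|\ge\rho^{-j}2^{-\ell}$. ∎

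### Proof of Theorem 10

By (1), we may assume $2^d\le2h$. Condition (3) gives $|\mathrm Ee^{zU_x}-1|\le1/2$ on a disc whose radius depends only on $K$. Cauchy's estimate for the logarithm then gives Assumption 2 with $h_x=1$ and some constant $K'=K'(K)$.

Take $J$ and $\tau$ from Lemma 11 with $k=2d+2$, decreasing $\tau$ so that $\tau\le K^{-2}$. Put
$$\Lambda=(2h)^{\beta(d+1)},\qquad\varepsilon=\tau/(5\Lambda^2).$$
Suppose that all estimates of orders at most $J$ are $\varepsilon$-accurate. The first test of Algorithm 1 is then correct.

Modify the step for $q$ as follows. For each $j\in[2d+2,J]$ and each set $T$ of at most $d$ paths outside $I\cup\{q\}$, solve the linear program with targets
$$\hat f_j(S\cup T\cup\{p\}),\qquad S\subseteq B\cup\{q\},\quad|S|\le d+1 .$$
Call the solution $w_{j,T}$. Put $z$ in $Y'$ if $|w_{j,T}(z)|\ge\tau/(2\Lambda)$ for some $j$ and $T$.

As in the proof of Theorem 3, $w_{j,T}$ is within $2\varepsilon\Lambda<\tau/(2\Lambda)$ of
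$$w^*_{j,T}(z)=\sum_{x\in X_p:\ x|_{I\cup\{q\}}=z,\ x\supseteq T}\kappa_j(U_x).$$
If no link restricts to $z$, all these numbers vanish and $z$ is rejected.

Suppose that a link $x$ restricts to $z$. Choose $j\in[2d+2,J]$ with $|\kappa_j(U_x)|\ge\tau$. On the coordinates outside $I\cup\{q\}$, define $g(y)=\kappa_j(U_{(z,y)})$ if $(z,y)\in X_p$, and $g(y)=0$ otherwise. Its support has at most $h$ points and VC dimension at most $d$, and $\bar g(T)=w^*_{j,T}(z)$. Theorem 4 gives a set $T$ with $|T|\le d$ and $|w^*_{j,T}(z)|\ge\tau/\Lambda$. So $z$ is accepted.

The invariant of Theorem 3 is therefore maintained, and the output is $X$. The sample bound is (5) with $K'$ in place of $K$. Since $h\ge2$, constants depending on $d$ and $K$ can be absorbed into $h^c$. For bounded delays, $J=2d+O_K(1)$ and $\tau=2^{-O_K(d)}$, so $c=2d+O_K(\log2d)$. Each step solves at most $J(n+1)^d$ linear programs, which gives the operation count. ∎

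## Appendix C. Proofs from Section V

### Proof of Theorem 12

*Two networks.* By deleting paths, $\mathcal R$ contains the matrix whose columns are all the nonzero vectors of $\{0,1\}^k$. It also contains this matrix with the all-ones column $\mathbf 1$ removed.

Put $m=\lfloor h/6\rfloor\ge h/7$. For $\theta\in[0,1]$, give link $x$ a gamma delay of scale one and shape
$$a_{\mathbf 1}=\theta,\qquad a_x=2+(-1)^{k-|x|}\theta+3m\cdot\mathbf 1\{|x|=1\}\quad(x\ne0,\mathbf 1).$$
Shape zero means that the link is absent. The values $\theta=0$ and $\theta=1$ give the two matrices, with integer shapes. The shapes along a path sum to at most $3\cdot2^{k-1}+3m\le h$. Both networks thus satisfy Assumptions 1–3.

Let $\pi_\theta$ be the density of $\mathbf V$. It is positive on the open positive orthant and zero elsewhere. With $\varphi_a$ denoting the gamma density of shape $a$, we can write
$$\pi_\theta=\varphi_{3m}^{\otimes k}*\nu_\theta \tag{6}$$
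for a probability measure $\nu_\theta$.

The log characteristic function of $\varphi_a$ is $a\int_0^\infty(e^{iut}-1)e^{-u}\,du/u$. Also,
$$\sum_{x\ne0}(-1)^{k-|x|}\big(e^{iu\langle x,t\rangle}-1\big)=\prod_{p=1}^k(e^{iut_p}-1).$$
Hence the characteristic function of $\mathbf V$ satisfies
$$\partial_\theta\hat\pi_\theta(t)=\hat\pi_\theta(t)\int_0^\infty\prod_{p=1}^k(e^{iut_p}-1)\,\frac{e^{-u}}u\,du .$$
This vanishes whenever some $t_p=0$, which proves the last statement of the theorem.

The right side is bounded by $2^k|t_1|\prod_p(1+t_p^2)^{-3/2}$, which is integrable. Fourier inversion therefore gives, pointwise,
$$\partial_\theta\pi_\theta=\int_0^\infty\Delta_{u,\theta}\,\frac{e^{-u}}u\,du,\qquad\Delta_{u,\theta}=\big(\varphi_{3m}(\cdot-u)-\varphi_{3m}\big)^{\otimes k}*\nu_\theta . \tag{7}$$

*The cost of a shift.* If $W$ has density $\varphi_3$, then $\mathrm EW^{-1}=\mathrm EW^{-2}=1/2$. Using $(1+y)^{-2}\le1-2y+3y^2$ for $y\ge0$, we get for $t\ge0$
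$$\int\frac{\varphi_3(v-t)^2}{\varphi_3(v)}\,dv=e^t\,\mathrm E(1+t/W)^{-2}\le e^t\big(1-t+\tfrac32t^2\big)\le e^{3t^2/2}.$$
Shift each of $m$ independent copies of $W$ by $u/m$ and add them. The $\chi^2$-divergence cannot increase under this addition. Thus, for $0\le u\le u_0:=\sqrt{2m/3}$,
$$\chi^2\big(\varphi_{3m}(\cdot-u)\,\|\,\varphi_{3m}\big)\le e^{3u^2/(2m)}-1\le3u^2/m .$$
By (6), (7), and the Cauchy–Schwarz inequality in the convolution,
$$\int\Delta_{u,\theta}^2/\pi_\theta\le(3u^2/m)^k\qquad(u\le u_0).$$
For all $u$, we have $\|\Delta_{u,\theta}\|_1\le2^k$.

*Hellinger distance.* Split (7) as $F_\theta+G_\theta$, where $F_\theta$ is the integral over $u\le u_0$. Minkowski's inequality gives
$$\|F_\theta/\sqrt{\pi_\theta}\|_2\le(3/m)^{k/2}(k-1)!.$$
Inserting the factor $(u/u_0)^{2k}\ge1$ in the remaining integral gives
$$\|G_\theta\|_1\le2^ku_0^{-2k}(2k-1)!=(3/m)^k(2k-1)! .$$

Fix a point of the open orthant and put $\eta=\int_0^1|G_\theta|\,d\theta$. Then
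$$\big|\partial_\theta\sqrt{\pi_\theta+\eta}\big|\le\frac{|F_\theta|}{2\sqrt{\pi_\theta}}+\frac{|G_\theta|}{2\sqrt\eta},$$
where the last term is omitted if $\eta=0$. Since $0\le\sqrt{\pi_\theta+\eta}-\sqrt{\pi_\theta}\le\sqrt\eta$, integration gives
$$|\sqrt{\pi_1}-\sqrt{\pi_0}|\le\int_0^1\frac{|F_\theta|}{2\sqrt{\pi_\theta}}\,d\theta+\frac32\sqrt\eta .$$
Taking $L^2$ norms and using $((k-1)!)^2\le(2k-1)!$, we obtain
$$H^2:=\int(\sqrt{\pi_1}-\sqrt{\pi_0})^2\le4(2k-1)!\,(3/m)^k\le(84k^2/h)^k\le1 .$$
The affinity $A=\int\sqrt{\pi_0\pi_1}=1-H^2/2$ is therefore at least $e^{-H^2}$.

*Many copies.* Take the disjoint union of $r=\lfloor n/k\rfloor$ networks, each chosen independently and uniformly from the two above. It belongs to $\mathcal R$. With $N$ samples, the Bayes error for one block is
$$\alpha=\tfrac12\int\min\{\pi_0^{\otimes N},\pi_1^{\otimes N}\}\ge\tfrac14A^{2N},$$
by the Cauchy–Schwarz inequality.

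The posterior factorizes over the blocks, so no estimator identifies all of them with probability above $(1-\alpha)^r$. Success probability $0.9$ forces $r\alpha\le\ln(10/9)$, and hence
$$A^{2N}\le1/(2r). \tag{8}$$
Thus $N\ge\ln(2r)/(2H^2)$, as claimed. ∎

### Proof of Theorem 13

By (1), every admissible matrix has dimension at most $d+1$. The upper bound follows from Theorem 9, since $s\le h$ and $d\ge2$. A network with no links is recognized by the first test.

For the lower bound, suppose first that $h\ge2^{14}$. Then $k=\min\{D,\lfloor\log h\rfloor-2\}$ satisfies the hypotheses of Theorem 12, and $d-2\le k\le d$. The claim follows from
$$(84k^2)^k\le h^{\log(84k^2)},\qquad\ln(2\lfloor n/k\rfloor)\ge\frac{\ln n}{1+\log k}.$$

If $16\le h<2^{14}$, use the same construction with $k=m=2$. Its paths have length at most $12$, and its affinity $A$ is a positive absolute constant. By (8), $N^*\ge c_0\log n$ for an absolute $c_0>0$. Since $d\le13$, enlarging $C$ covers this range. ∎

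### Proof of Corollary 14

A class of infinite dimension contains, for every $k$, the matrix of all nonzero columns of length $k$. Deleting links then gives every routing matrix. So a class that omits a matrix has finite dimension, and Theorem 9 applies. The second case is Theorem 13 with $D=\infty$. ∎

## Appendix D. Proofs from Section VI

### Proof of Lemma 15

*Part 2.* Let $d$ paths be shattered, and let $p$ be one of them. The links of $p$ show all $2^{d-1}$ patterns on the other $d-1$ paths. Along the ordering of these links, the pattern changes at most $2c(d-1)$ times. Hence
$$2^{d-1}\le2c(d-1)+1, \tag{9}$$
which gives $d\le\log c+O(\log\log4c)$.

Conversely, take all nonzero columns of length $k=\lfloor\log c\rfloor+2$. Any two paths share $2^{k-2}\le c$ links, so this matrix lies in $\mathcal R_c$.

*Part 1.* Unique shortest paths in an undirected graph have overlap at most one, and (9) gives $d\le3$.

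In a directed graph, two unique shortest paths that both meet an edge $e$ before an edge $e'$ coincide between them. Suppose that $16$ paths are shattered, and label them by the subsets of $\{1,2,3,4\}$. There are edges $e_1,\dots,e_4$ such that $e_i$ lies on exactly those paths whose label contains $i$. Renumber so that the path labeled $\{1,2,3,4\}$ meets them in increasing order.

The path labeled $\{1,2,4\}$ avoids $e_3$, so it meets $e_4$ before both $e_1$ and $e_2$. Let its order be $e_4,e_a,e_b$. The path labeled $\{b,4\}$ also avoids $e_3$, so it meets $e_4$ before $e_b$. It must then contain $e_a$, a contradiction.

*Part 3.* Every subset of a shattered set is shattered. By part 1, the family of all legs therefore has dimension at most $d_0=15t$.

Suppose that $d\ge d_0$ monitor paths are shattered. The pattern of an edge on these paths is determined by its pattern on at most $cd$ legs. The Sauer–Shelah lemma bounds the number of the latter patterns, so
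$$2^d\le\sum_{i\le d_0}\binom{cd}i\le(ecd/d_0)^{d_0}.$$
With $u=d/d_0$, this reads $2^u\le ecu$. Hence $u=O(\log2c)$. ∎
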